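# Quantile Crossing in Reproducing Kernel Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curves fitted by kernel quantile regression (KQR) at different quantile levels can cross. We study when they do, for separate fits with a common regularization parameter, and obtain three results. (1) A convex penalty excludes crossing at the design points of every dataset if and only if it is submodular. For a kernel norm this means $\||f|\|\le\|f\|$, which fails for the radial basis, polynomial and cubic spline kernels. (2) Finite-sample bounds tie crossing to the effective dimension df, the expected number of interpolated observations. We give a condition that forces crossing for the radial basis kernel, and an upper bound with explicit approximation terms for any bounded kernel. (3) For quantile smoothing splines of order $m\ge2$ on $[0,1]^d$, with $m>d/2$ and $n^{\varepsilon}\lesssim \mathrm{df}\lesssim n^{1-\varepsilon}$, the largest spacing of nonextreme levels at which crossing occurs has exact order $\mathrm{df}\log n/n$. This holds for independent, identically distributed data with a continuous quantile function and continuous, positive design density and sparsity function.

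KEY WORDS: Degrees of freedom; Quantile crossing; Smoothing spline; Submodularity.

## 1. INTRODUCTION

Quantile regression is seldom run at only one level. Reference charts, prediction intervals and estimates of a conditional distribution all need several curves, and they make sense only if the curves are correctly ordered. Separately fitted curves carry no such guarantee.

Given data $(x_1,y_1),\dots,(x_n,y_n)$, consider

$$\hat f_\tau\in\arg\min_{f\in\mathcal F}\ \sum_{i=1}^n\rho_\tau(y_i-f(x_i))+\frac\lambda2J(f),\tag{1}$$

where $\rho_\tau(r)=r\{\tau-I(r<0)\}$ is the check function of Koenker and Bassett (1978). The KQR is the case in which $\mathcal F$ is a reproducing kernel Hilbert space $\mathcal H_K$ and $J(f)=\|f\|^2$. Throughout, $\lambda$ is the same at all levels. Two fits with $\tau<\tau'$ *cross* if $\hat f_{\tau'}(x)<\hat f_\tau(x)$ for some $x$.

Li, Liu, and Zhu (2007) computed the path of the KQR in $\lambda$ and proved that its divergence equals the size of the elbow,

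$$\mathcal E(\tau)=\{i:\hat f_\tau(x_i)=y_i\}.$$

We accordingly write $\mathrm{df}(\tau)=E|\mathcal E(\tau)|$. They closed with two questions about varying $\tau$. The first, whether the path is piecewise linear, was answered by Takeuchi, Nomura, and Kanamori (2009) and Rosset (2009). The second was how to avoid crossing, which they had observed in a region with few data.

Most work on crossing changes the estimator. One can restrict the model (He 1997), add constraints (Takeuchi, Le, Sears, and Smola 2006; Bondell, Reich, and Wang 2010; Aubin-Frankowski and Szabó 2020), or sort the fits (Chernozhukov, Fernández-Val, and Galichon 2010). Less is known about the fits (1) themselves. For linear models of fixed dimension, Neocleous and Portnoy (2008) showed that monotonicity fails along the full path but holds asymptotically on suitable grids. Ghoshal and Chatterjee (2026) studied quantile total variation denoising, whose fits do not cross. Asymptotic results for kernels and splines (Steinwart and Christmann 2011; Kalogridis 2020; Wang and Feng 2024) concern one level at a time. Bounds of that type can certify an ordering only when the spacing exceeds the error of a single curve, whose stochastic part is typically of order $(\mathrm{df}/n)^{1/2}$.

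Our results are the following.

- We characterize the convex penalties, and in particular the kernels, that never produce crossing. We also show that such kernels have a statistical price.
- We relate crossing to the elbow in finite samples.
- For quantile smoothing splines, under Assumptions A and B of Section 4, we prove that the critical spacing has order $\mathrm{df}\log n/n$. Up to the logarithm, this is the square of the scale above. At a small multiple of the critical spacing, crossings occur throughout the design region, so they need not reflect a lack of data.

Several ingredients are borrowed. The sufficiency of submodularity is an instance of Topkis (1978); see also Ghoshal and Chatterjee (2026). Our contribution there is the converse. That a fit is unchanged when a response moves without passing the curve goes back to Koenker and Bassett (1978), and it underlies the divergence formula. We also use equivalent kernels (Silverman 1984; Eggermont and LaRiccia 2009), which we bound by the exponential weight method (Davies 1995).

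A two-point example shows the mechanism. Take the observations $(0,0)$ and $(1,1)$, with $\lambda=1$ and $\tau\le2/3$. For $K(x,x')=2^{-(x-x')^2}$, the solution is

$$\hat f_\tau(x)=\tau\,2^{-1-x^2}(4^x-1).$$

Every curve interpolates the first observation and pivots around it, so the order is reversed for $x<0$. For $K(x,x')=2^{-|x-x'|}$, the solution is $\tau(2^{-|x-1|}-2^{-1-|x|})\ge0$. These curves have a corner at the interpolated point and do not cross.

Section 2 gives the characterization, Section 3 the finite-sample results, and Section 4 the critical spacing. Section 5 concludes. Proofs are collected in the Appendix.

## 2. PENALTIES THAT NEVER CROSS

### 2.1 The Characterization

Let $\mathcal F$ be a linear space of functions and let $J:\mathcal F\to[0,\infty)$ be convex. Unpenalized terms, such as an intercept, are allowed. For a finite set $S$ of inputs and $v\in\mathbb R^S$, put

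$$J_S(v)=\inf\{J(f):f|_S=v\},$$

and assume that the infimum is attained when finite. We call $J$ *submodular* if, for all $S$, $u$ and $v$,

$$J_S(u\wedge v)+J_S(u\vee v)\le J_S(u)+J_S(v),\tag{2}$$

where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. Datasets may contain repeated inputs.

**Theorem 1.** The following are equivalent.

(a) For every dataset, every $\lambda>0$ and all $\tau<\tau'$, any solutions of (1) satisfy $\hat f_\tau(x_i)\le\hat f_{\tau'}(x_i)$ for all $i$.

(b) $J$ is submodular.

From here to the end of Section 3, we take $J(f)=\|f\|^2$ on $\mathcal H_K$, with no separate intercept. The solution is then unique. Call $K$ *noncrossing* if no dataset and no $\lambda$ produce a crossing at any input.

**Corollary 1.**

(a) $K$ is noncrossing if and only if $|f|\in\mathcal H_K$ and $\||f|\|\le\|f\|$ for all $f\in\mathcal H_K$. For strictly positive definite $K$, this holds if and only if every inverse kernel matrix has nonpositive off-diagonal entries.

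(b) Let $K(x,x')=k(x-x')$ on $\mathbb R^d$, where $k$ is continuous and integrable with Fourier transform $\hat k>0$. Then $K$ is noncrossing if and only if $\exp(-t/\hat k)$ is a positive definite function for every $t>0$. This is possible only when $d=1$.

The radial basis, polynomial and cubic spline kernels fail (a), because their spaces consist of differentiable functions and contain functions with simple zeros. Among Matérn kernels, exactly those with $d=1$ and smoothness index at most $1/2$ are noncrossing. For a continuous kernel the fit is continuous in the data, so crossing on one dataset implies crossing on an open set of datasets.

### 2.2 The Price of Never Crossing

A noncrossing kernel makes the fit monotone in the responses. As with positive linear operators in Korovkin's approximation theory, monotonicity limits the accuracy attainable even on quadratics.

**Corollary 2.** Consider an independent sample with $X$ uniform on $[0,1]^d$ and $Y=f(X)+e$, where $e$ is an independent normal error with variance 1 and $\tau$-quantile 0. Use any noncrossing kernel and any $\lambda$; both may depend on $n$ and on the design, but not on the responses. Let $t_n=(2^dn)^{-2/(4+d)}$. For each $x_0\in[0,1]^d$, at least one of $f=0$ and $f(x)=|x-x_0|^2-t_n$ satisfies

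$$\Pr\{|\hat f_\tau(x_0)-f(x_0)|\ge t_n/2\}\ge1/4.$$

With such tuning, faster pointwise rates therefore require kernels that can cross. We next ask how close two levels must be for crossing to occur.

## 3. CROSSING AND THE EFFECTIVE DIMENSION

### 3.1 The Difference of Two Fits

Let $J(\cdot,\cdot)$ be the bilinear form of a quadratic penalty, and let $r_i=y_i-\hat f_\tau(x_i)$. The optimality conditions for (1) are

$$\lambda J(\hat f_\tau,v)=\sum_i\theta_i(\tau)v(x_i)\quad\text{for all }v\in\mathcal F,\tag{3}$$

where $\theta_i(\tau)$ equals $\tau$ if $r_i>0$, equals $\tau-1$ if $r_i<0$, and lies in $[\tau-1,\tau]$ otherwise. Put

$$\delta=\tau'-\tau,\qquad\Delta=\hat f_{\tau'}-\hat f_\tau,\qquad\beta_i=\delta-\theta_i(\tau')+\theta_i(\tau).$$

Subtracting the two versions of (3) gives

$$\lambda J(\Delta,v)=\sum_i(\delta-\beta_i)v(x_i),\tag{4}$$

and

$$I(r_i>0)-I\{r_i\ge\Delta(x_i)\}\ \le\ \beta_i\ \le\ I(r_i\ge0)-I\{r_i>\Delta(x_i)\}.\tag{5}$$

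Thus $\beta_i$ is a signed indicator that observation $i$ lies between the curves. In particular, $|\beta_i|\le1$ and $\beta_i\Delta(x_i)\ge0$.

### 3.2 A Shared Observation Forces a Crossing

**Theorem 2.** Let $K(x,x')=\exp(-|x-x'|^2/2\sigma^2)$ on $\mathbb R^d$. Fix $\lambda$ and levels $\tau_1<\dots<\tau_L$, and let the data have a joint Lebesgue density. Almost surely, any two fits that interpolate the same observation cross in every neighborhood of its input, unless both interpolate all the data. In particular, if no fit interpolates all the data and

$$\sum_{k=1}^L|\mathcal E(\tau_k)|>n,\tag{6}$$

then two of the fits cross.

Ordered curves must therefore share a total of at most $n$ interpolated observations. This points to $\mathrm{df}/n$ as the relevant spacing.

### 3.3 An Upper Bound for Any Bounded Kernel

In the next result, $g$ approximates the sparsity function (the reciprocal of the conditional density) on intervals $I_i$ that usually contain the fitted values.

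**Theorem 3.** Let $K(x,x)\le1$, let the design be fixed, and let the $y_i$ be independent with densities $p_i$. Suppose that $g\in\mathcal H_K$ and closed intervals $I_i$ satisfy

$$0<g_0\le g(x_i)\le g_1,\qquad\left|\frac1{p_i(y)g(x_i)}-1\right|\le\eta\le\frac12\quad(y\in I_i).$$

Suppose also that $y_i$ falls on each side of $I_i$ with probability at least $p_0>0$. Let $\pi$ be the average over $i$ of the probability that $\hat f_\tau(x_i)$ or $\hat f_{\tau'}(x_i)$ lies outside $I_i$. Then

$$\frac{g_0}{g_1}\cdot\frac1n\sum_i\Pr\{\Delta(x_i)\le0\}\le\frac52\,\frac{\mathrm{df}(\tau)+\mathrm{df}(\tau')}{n\delta}+\frac{\eta^2}2+\frac{\lambda\|g\|^2}{4ng_1}+\left(\frac n{\lambda g_1}+\frac1\delta\right)\frac\pi{p_0}.\tag{7}$$

When the last three terms are small and $\delta\gg\mathrm{df}/n$, the fits are correctly ordered at most design points. Ordering at *every* input is more demanding, and we turn to it now.

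## 4. ASYMPTOTIC THEORY

Let $\Omega=[0,1]^d$, let $m>d/2$ be an integer, and let $\mathcal F=H^m(\Omega)$ with

$$J(f)=\kappa\int_\Omega f^2+\sum_{|\alpha|=m}\frac{m!}{\alpha!}\int_\Omega(\partial^\alpha f)^2,\qquad\kappa\in\{0,1\}.\tag{8}$$

The choice $\kappa=1$ gives the KQR with a Sobolev kernel. The choice $\kappa=0$ gives quantile smoothing splines, including the cubic spline ($d=1$, $m=2$). If (1) has several solutions, we take the one of least $L_2$ norm. Levels range over $T=[\tau_0,1-\tau_0]$, where $0<\tau_0<1/2$ is fixed.

- **Assumption A.** The pairs $(x_i,y_i)$ are independent draws from a fixed distribution. The input has a continuous, strictly positive density $p$ on $\Omega$. The conditional quantile $Q_\tau(x)$ and the sparsity function $s_\tau(x)=\partial Q_\tau(x)/\partial\tau$ are continuous on $(0,1)\times\Omega$, and $s_\tau(x)>0$.
- **Assumption B.** The parameter $\lambda$ is nonrandom. With $h=(\lambda/n)^{1/(2m)}$ and $D=h^{-d}$, we have $n^\varepsilon\le D\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

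No moments and no derivatives in $x$ are required. Constants may depend on $d$, $m$, $\tau_0$, $\varepsilon$ and the distribution, but not on $n$, $\lambda$ or $\tau\in T$. An event has *overwhelming probability* if it fails with probability $O(n^{-A})$ for every $A$.

The difficulty is that the band between the two curves is much thinner than the estimation error of either one. We must count observations in this band although its position depends on all the data. Lemma 1 makes this possible, and Lemmas 2 and 3 control what the first fit reveals.

**Lemma 1.** Under Assumption A, fix $\tau$ and let $\mathcal G_\tau$ be generated by the design, the signs of the residuals, and the interpolated responses. Then $\hat f_\tau$ is $\mathcal G_\tau$-measurable. Given $\mathcal G_\tau$, the remaining responses are independent, and each has its original conditional law restricted to its side of $\hat f_\tau(x_i)$.

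**Lemma 2.** Under Assumptions A and B, there is a sequence $e_n\to0$ such that $\sup_{\tau\in T}\|\hat f_\tau-Q_\tau\|_\infty\le e_n$ with overwhelming probability.

**Lemma 3.** Under Assumptions A and B, for each $\tau\in T$ and large $n$, we have $cD\le\mathrm{df}(\tau)\le CD$. Moreover, with overwhelming probability, every cube of side $h$ contains at most $C\log n/(\log\log n)^{1/2}$ interpolated observations.

Define

$$\delta_n=\frac{D\log n}{n},\tag{9}$$

which by Lemma 3 has the order of $\mathrm{df}(\tau)\log n/n$.

**Theorem 4.** Suppose that Assumptions A and B hold.

(a) For all $\zeta,A>0$ there is a constant $C_0$ such that, for large $n$ and with probability at least $1-n^{-A}$,

$$\sup_{x\in\Omega}\left|\frac{\hat f_{\tau'}(x)-\hat f_\tau(x)}{Q_{\tau'}(x)-Q_\tau(x)}-1\right|\le\zeta\tag{10}$$

simultaneously for all $\tau,\tau'\in T$ with $\tau'-\tau\ge C_0\delta_n$.

(b) If $m\ge2$, there is a constant $c_0>0$ with the following property. Fix $c_1\in(0,c_0)$, and let $\tau,\tau'\in T$ be nonrandom levels with $c_1\delta_n\le\tau'-\tau\le c_0\delta_n$. With probability tending to 1, every subcube of $\Omega$ of side $h^{1/2}$ contains a point at which $\hat f_{\tau'}<\hat f_\tau$.

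The condition $m\ge2$ cannot be dropped: the Sobolev kernel with $m=1$ is noncrossing by Corollary 1.

**Corollary 3.** Suppose that Assumptions A and B hold and $m\ge2$. Let $\Gamma_n$ be the supremum of $\tau'-\tau$ over crossing pairs in $T$. There are constants $c,C>0$ such that

$$\Pr(c\delta_n\le\Gamma_n\le C\delta_n)\to1.$$

For $L$ equally spaced levels spanning $T$, the probability of a crossing tends to 0 if $L\le c/\delta_n$, and to 1 if $L\ge C/\delta_n$.

As an example, take the cubic spline with the customary order $\lambda\asymp n^{1/5}$. Then $\mathrm{df}\asymp n^{1/5}$, and the usual rate for one twice differentiable curve is $n^{-2/5}$. The critical spacing is $n^{-4/5}\log n$. The number of equally spaced levels that can be fitted without any crossing therefore has exact order $n^{4/5}/\log n$.

Part (a) has two further consequences. The difference quotient $(\hat f_{\tau+\delta}-\hat f_\tau)/\delta$ is uniformly consistent for $s_\tau$ whenever $\delta\to0$ and $\delta/\delta_n\to\infty$. Also, by a union bound, (a) remains valid when the common $\lambda$ is selected by any rule from a fixed, polynomially large set of values satisfying Assumption B.

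## 5. CONCLUSION

With a common regularization parameter, submodularity is exactly the property that rules out crossing on all datasets, and the usual smooth kernels lack it. For the splines of Section 4 with $m\ge2$, crossing disappears at a spacing of order $\mathrm{df}\log n/n$. The effective dimension used to choose $\lambda$ thus also determines how many quantile curves the data can support.

Three questions remain open. We have found the order of $\Gamma_n$ but not a limiting constant. For the radial basis kernel we have Theorems 2 and 3, but no sharp threshold. Finally, our results do not cover tuning $\lambda$ separately at each level, because (4) then acquires an additional term.

## APPENDIX: PROOFS

### Proof of Theorem 1

Let $S$ contain the design, and let $\Phi_\tau$ be the criterion (1) on $\mathbb R^S$, with $J_S$ in place of $J$. Suppose that (2) holds, and let $u$ and $v$ minimize $\Phi_\tau$ and $\Phi_{\tau'}$. Because $\rho_{\tau'}(r)=\rho_\tau(r)+\delta r$,

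$$\Phi_\tau(u\wedge v)+\Phi_{\tau'}(u\vee v)\le\Phi_\tau(u)+\Phi_{\tau'}(v)-\delta\sum_i\{u(x_i)-v(x_i)\}_+.\tag{A.1}$$

Optimality forces the last sum to vanish, which is (a).

Conversely, assume (a) and fix $S$ and $\lambda$. The function $J_S$ is convex and is finite exactly on a subspace, so it is closed. Let $P(z)$ minimize $|v-z|^2+\lambda J_S(v)$ over $v$. Fix $z\in\mathbb R^S$, $t>0$, and a vector $w$ of positive integers.

For integers $M$ and $q$, place $qMw_j$ equally spaced responses in $[z_j-Mw_j/2,\,z_j+Mw_j/2]$ at the $j$th point of $S$, and use the parameter $q\lambda$. As $q\to\infty$, the criterion divided by $q$ converges, locally uniformly on its domain, to

$$\sum_j\int_{z_j-Mw_j/2}^{z_j+Mw_j/2}\rho_\tau(y-v_j)\,dy+\frac\lambda2J_S(v).$$

On the product of these intervals, the sum equals $|v-z-(\tau-1/2)Mw|^2/2$ plus a constant. For large $M$, the limiting criteria at the levels $1/2$ and $1/2+t/M$ therefore have the unique minimizers $P(z)$ and $P(z+tw)$. By convexity, the fitted values converge to these minimizers. Hence $P(z)\le P(z+tw)$.

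The vectors $tw$ are dense in the positive orthant and $P$ is continuous, so $P$ preserves order. The envelope $\min_v\{|v-z|^2/\lambda+J_S(v)\}$ has gradient $2\{z-P(z)\}/\lambda$. Each coordinate of this gradient is nonincreasing in the other coordinates, so the envelope satisfies (2). It increases to $J_S$ as $\lambda\downarrow0$, which proves (b). ∎

### Proof of Corollary 1

If (2) holds, then (A.1) also shows that $u\wedge v$ minimizes $\Phi_\tau$. Uniqueness gives $u\le v$ on all of $S$, which may include any input. Thus $K$ is noncrossing if and only if (2) holds.

For quadratic $J_S$, (2) is equivalent to $J_S(|v|)\le J_S(v)$ for all $v$. One direction follows by taking $u=-v$. The other follows from

$$2J_S(u\wedge v)+2J_S(u\vee v)=J_S(u+v)+J_S(|u-v|).$$

A function $f$ belongs to $\mathcal H_K$ exactly when $\sup_SJ_S(f|_S)<\infty$, and this supremum is then $\|f\|^2$. This gives the first assertion of (a). The second follows from $J_S(v)=v^\top K_S^{-1}v$, with necessity obtained from vectors with two nonzero entries.

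In (b), $\|f\|^2$ is the closed quadratic form on $L_2(\mathbb R^d)$ with Fourier multiplier $1/\hat k$. The Beurling–Deny criterion (Davies 1989, thm. 1.3.2) states that such a form satisfies the condition in (a) if and only if its semigroup preserves positivity. By Bochner's theorem, this means that every $\exp(-t/\hat k)$ is positive definite. The Lévy–Khinchin formula then gives $1/\hat k(\omega)\le C(1+|\omega|^2)$. Since $\hat k$ is integrable, $d=1$. ∎

### Proof of Corollary 2

For $y\le y'$, convexity gives

$$\rho_\tau(y-u\wedge v)+\rho_\tau(y'-u\vee v)\le\rho_\tau(y-u)+\rho_\tau(y'-v).$$

Together with (2) and uniqueness, this shows that $\hat f_\tau(x_0)$ is nondecreasing in the responses.

Let $P_0,P_1,P_2$ be the laws of the sample under $f_0=0$, $f_1=|x-x_0|^2-t_n$ and $f_2=\max(f_1,0)$. The Kullback–Leibler divergence between $P_1$ and $P_2$ is at most $nt_n^2(2t_n^{1/2})^d/2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For $H=\{\hat f_\tau(x_0)\ge-t_n/2\}$, monotonicity gives $P_2(H)\ge P_0(H)$. Hence $P_1(H)+P_0(H^c)\ge1/2$. ∎

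### Proof of Theorem 2

Fix two levels and a pattern of residual signs for each. Suppose that their elbows $\mathcal E$ and $\mathcal E'$ share an index $i$ and are not both $\{1,\dots,n\}$. By (3),

$$\hat f_\tau=\sum_{j\in\mathcal E}y_j\ell_j^{\mathcal E}+\frac1\lambda\sum_{j\notin\mathcal E}\theta_j(\tau)\Big\{K(\cdot,x_j)-\sum_{l\in\mathcal E}K(x_l,x_j)\ell_l^{\mathcal E}\Big\},$$

where the $\ell_j^{\mathcal E}$ are the cardinal kernel interpolants on $\mathcal E$, and the pattern fixes $\theta_j(\tau)$ for $j\notin\mathcal E$. The same formula holds at $\tau'$. After multiplication by $\det K_{\mathcal E}\det K_{\mathcal E'}$, the resulting expression for $\partial_1\Delta(x_i)$ is a real analytic function on the whole data space. We show that it is not identically zero.

If $\mathcal E\ne\mathcal E'$, choose $j$ in exactly one of them. Otherwise choose $j\notin\mathcal E$. Fix $x_i$ and $x_j$ with different first coordinates, and send all other inputs to infinity, away from one another. In the first case, the coefficient of $y_j$ in $\partial_1\Delta(x_i)$ tends to

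$$\pm\,\partial_1K(x_i,x_j)/\{1-K(x_i,x_j)^2\}\ne0.$$

In the second case, $\partial_1\Delta(x_i)$ tends to $\{\theta_j(\tau')-\theta_j(\tau)\}\partial_1K(x_i,x_j)/\lambda$. This is nonzero because the factor in braces is $\delta$ or $\delta\pm1$.

The zero set is therefore null, and there are finitely many patterns. Almost surely, then, $\Delta(x_i)=0$ and $\partial_1\Delta(x_i)\ne0$ at a shared observation, so $\Delta$ changes sign there. Under (6), two elbows must intersect. ∎

### Proof of Theorem 3

Write $\Delta_i=\Delta(x_i)$. Taking $v=\Delta$ in (4) gives $|\Delta_i|\le\|\Delta\|\le n\delta/\lambda$. Taking $v=\Delta-\delta g$ gives

$$\sum_iW_i\le\lambda\delta^2\|g\|^2/4,\qquad W_i=(\beta_i-\delta)\{\Delta_i-\delta g(x_i)\}.\tag{A.2}$$

Fix $i$, put $s=g(x_i)$, and condition on the other responses. The fitted value at $x_i$ minimizes $\rho_\tau(y_i-z)$ plus a strongly convex function of $z$. It is therefore the projection of $y_i$ onto an interval $[l,u]$ that does not depend on $y_i$. Let $[l',u']$ be the corresponding interval at $\tau'$, and put

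$$q_i=\Pr(l\le y_i\le u)+\Pr(l'\le y_i\le u').$$

Then $\sum_iEq_i=\mathrm{df}(\tau)+\mathrm{df}(\tau')$.

First suppose that both intervals lie in $I_i$. Let $\gamma$ be their signed gap: $l'-u$ if $l'>u$, $u'-l$ if $u'<l$, and 0 otherwise. Let $G$ be the probability of the gap, with the same sign. Then $\gamma=(1+e)sG$ for some $|e|\le\eta$. From (5),

$$E\beta_i\Delta_i\ge G\gamma,\qquad E\beta_i\le G+q_i,\qquad\Delta_i\le u'-l\le\gamma+\tfrac32sq_i.$$

Consequently,

$$EW_i\ge s(G-\delta)\{(1+e)G-\delta\}-\tfrac52\delta sq_i.$$

The first term is at least $s\delta^2$ when $G\le0$, and is always at least $-s\delta^2\eta^2/2$. Since $\Delta_i\le0$ is possible only when $G\le0$,

$$EW_i\ge s\delta^2\{\Pr(\Delta_i\le0)-\eta^2/2\}-\tfrac52\delta sq_i.$$

If one of the intervals is not contained in $I_i$, use instead $W_i\ge s\delta^2-n\delta^2/\lambda-\delta s$. In that case, one of the two fitted values leaves $I_i$ with conditional probability at least $p_0$. The expected number of such indices is therefore at most $n\pi/p_0$. Insert both bounds into (A.2) and divide by $n\delta^2g_1$. ∎

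### Preliminaries for Section 4

Fix $\tau\in T$ and put $b=p/s_\tau$. Let $R$ be the reproducing kernel of $H^m(\Omega)$ for the inner product

$$[f,v]=\int bfv+h^{2m}J(f,v).$$

For a signed measure $\nu$, write $R\nu(x)=\int R(x,y)\,d\nu(y)$, so that $[R\nu,v]=\int v\,d\nu$. We identify a function with the measure having that density. Let $P_n$ be the empirical measure of the design, and let $\beta P_n$ put mass $\beta_i/n$ at $x_i$.

For $0<\eta\le1$, an *$\eta$-cell* is a dyadic subcube of $\Omega$ with side in $(\eta h/2,\eta h]$. Put $\|\nu\|_*=h^{-d}\max_B|\nu|(B)$, where $B$ ranges over the 1-cells.

**Lemma A.1.**

(i) $|R(x,y)|\le Ch^{-d}e^{-c|x-y|/h}$, and $R(x,y)\ge ch^{-d}$ when $|x-y|\le ch$.

(ii) $\|R\nu\|_\infty\le C\|\nu\|_*$ and $|R\nu(x)-R\nu(x')|\le C\|\nu\|_*(|x-x'|/h)^{1/2}$.

(iii) If $|\nu(B)|\le t|B|$ for all $\eta$-cells $B$, then $\|R\nu\|_\infty\le C(t+\eta^{1/2}\|\nu\|_*)$.

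(iv) $R(bQ_\tau)-Q_\tau$ and $Rp-s_\tau$ tend to 0 uniformly on $T\times\Omega$.

*Proof.* Let $\|f\|_h^2=\sum_{|\alpha|\le m}h^{2|\alpha|}\|\partial^\alpha f\|_2^2$. By interpolation, $\|f\|_h^2$ is comparable to $[f,f]$. Since $m-d/2\ge1/2$, the rescaled Sobolev embedding gives

$$\|f\|_\infty+\sup_{y\ne y'}\frac{|f(y)-f(y')|}{(|y-y'|/h)^{1/2}}\le Ch^{-d/2}\|f\|_h.\tag{A.3}$$

Set $\psi(y)=(1+|y-x|^2/h^2)^{1/2}$ and $g=e^{a\psi}R(x,\cdot)$. Derivatives of $\psi$ of order $k\ge1$ are $O(h^{-k})$. For a small constant $a>0$, Leibniz's rule therefore yields

$$e^ag(x)=[e^{-a\psi}g,e^{a\psi}g]\ge[g,g]-Ca\|g\|_h^2\ge c\|g\|_h^2.$$

By (A.3), $\|g\|_h\le Ch^{-d/2}$. Another use of (A.3) gives the upper bound in (i) and, for $|y-y'|\le d^{1/2}h$,

$$|R(x,y)-R(x,y')|\le Ch^{-d}(|y-y'|/h)^{1/2}e^{-c|x-y|/h}.\tag{A.4}$$

Applying $f(x)^2\le R(x,x)[f,f]$ to a bump of width $h$ gives $R(x,x)\ge ch^{-d}$, and (A.4) completes (i). Summing over 1-cells and using symmetry proves (ii). Replacing $R(x,\cdot)$ by a constant on each $\eta$-cell proves (iii). Finally, $[R(x,\cdot),1]=1$ gives $Rb=1+O(h^{2m})$. Then (iv) follows from (i), uniform continuity, and $p=bs_\tau$. ∎

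Let $F(\cdot|x)$ be the conditional distribution function and $U_i=F(y_i|x_i)$. Let $\mathcal A$ be the event that

$$\Big|\frac1n\#\{i:x_i\in B,\ U_i\in I\}-|I|\int_Bp\Big|\le n^{-\varepsilon/8}|B|\tag{A.5}$$

for all intervals $I\subset[0,1]$ and all dyadic cubes with $|B|\ge n^{\varepsilon/2-1}$. Bernstein's inequality and a union bound over a grid of endpoints show that $\mathcal A$ has overwhelming probability. For each fixed $\eta$ and large $n$, (A.5) covers all $\eta$-cells. Thus, on $\mathcal A$, Lemma A.1 gives $\|P_n\|_*\le C$ and $RP_n=s_\tau+o(1)$ uniformly.

Fix $e_0\in(0,1]$ such that the conditional density is uniformly continuous and bounded away from 0 and $\infty$ within distance $e_0$ of the curves $Q_\tau$, $\tau\in T$.

### Proof of Lemma 1

Fix the design. Change any responses outside the elbow, keeping each strictly on its side of $\hat f_\tau$. Near $\hat f_\tau$, the criterion changes only by a constant. By convexity, $\hat f_\tau$ remains a solution, and it remains the solution of least $L_2$ norm.

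Now take two response vectors with the same sign pattern and the same interpolated responses. Each can be changed in this way into a common third vector, by taking maxima at positive residuals and minima at negative ones. Their fits therefore agree.

Thus the pattern and $y_{\mathcal E}$ determine the fit. Given these, the set of possible remaining responses is exactly a product of half-lines with endpoints $\hat f_\tau(x_i)$. Fubini's theorem gives the assertion. ∎

### Proof of Lemma 2

Work on $\mathcal A$. For continuous $f$, let $\Psi(f)$ be the set of functions $R(bf+\theta P_n)$ with $\theta_i\in\partial\rho_\tau(y_i-f(x_i))$. By (3), $f$ solves (1) if and only if $f\in\Psi(f)$.

If $\|f-Q_\tau\|_\infty\le e_0$, Lemma A.1(ii) shows that all members of $\Psi(f)$ have modulus of continuity $C_1(|x-x'|/h)^{1/2}$. For $0<e\le e_0$, let $\mathcal C$ be the set of functions with this modulus and with $\|f-Q_\tau\|_\infty\le e$. It is convex and compact. For large $C_1$ and $n$, it contains $R(bQ_\tau)$.

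For $f\in\mathcal C$, the function $F(f(x)|x)$ oscillates by at most $C\eta^{1/2}+o(1)$ on an $\eta$-cell $B$. Hence (A.5) gives

$$\Big|(\theta P_n)(B)-\int_B\{\tau-F(f(x)|x)\}p(x)\,dx\Big|\le\{C\eta^{1/2}+o(1)\}|B|.$$

The integrand differs from $b(Q_\tau-f)$ by at most $e\,\omega(e)$, where $\omega(e)\to0$ as $e\to0$. By Lemma A.1, every member of $\Psi(f)$ is within $C\{e\,\omega(e)+\eta^{1/2}\}+o(1)$ of $Q_\tau$. Choose $e$ small and then $\eta$ small, so that this is at most $e/2$ for large $n$.

The map $\Psi$ sends $\mathcal C$ into itself, and it has a closed graph and nonempty convex values. The Kakutani–Fan–Glicksberg fixed point theorem gives a solution of (1) in $\mathcal C$. Moreover, any solution within $e$ of $Q_\tau$ belongs to $\mathcal C$, and so is within $e/2$. Since the solution set is convex, all solutions are within $e/2$.

The argument is deterministic on $\mathcal A$ and uniform in $\tau$, and $e$ can be arbitrarily small. This yields $e_n\to0$, which we enlarge so that $e_n\ge n^{-\varepsilon/8}$. ∎

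### Proof of Lemma 3

*Upper bounds.* Let $B$ be either a 1-cell or $\Omega$, with side $\ell$. Condition on a design of distinct points, at most $Cn\ell^d$ of which lie in $B$; this bound holds on $\mathcal A$. Take a set $S$ of $k$ points in $B$, and condition also on the responses outside $S$. Write $J_S(t)=t^\top Ht$, and let

$$V(t)=\min\Big\{\sum_{i\notin S}\rho_\tau(y_i-f(x_i))+\frac\lambda2J(f):f|_S=t\Big\}.\tag{A.6}$$

Decompose $f$ into a minimum-penalty interpolant, chosen linearly in $t$, and a function vanishing on $S$. The two parts are $J$-orthogonal, so $V(t)-\lambda t^\top Ht/2$ is convex.

Suppose that $S\subset\mathcal E(\tau)$ and $|y_i-Q_\tau(x_i)|\le e_0$ on $S$. Then $\partial V(y_S)$ meets $[\tau-1,\tau]^k$. Put $\tilde V(t)=V(t)+|t-Q_\tau|_S|^2/2$. It follows that $y_S$ lies in the image of $[\tau-2,\tau+1]^k$ under the gradient of the convex conjugate of $\tilde V$. This gradient is Lipschitz, with derivative between 0 and $(I+\lambda H)^{-1}$ almost everywhere. By the area formula, the event has probability at most

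$$C^k/\det(I+\lambda H).\tag{A.7}$$

To bound the determinant, split $B$ into $q^d$ equal cubes. Let $\Pi$ be the $L_2$ projection onto piecewise polynomials of degree less than $m$. The Poincaré and Sobolev inequalities give

$$|(f-\Pi f)(x_i)|^2\le C(\ell/q)^{2m-d}J(f).$$

The sum of these $k$ quadratic forms thus has trace at most $Ck(\ell/q)^{2m-d}$ relative to $J$. Remove its $q^d$ leading eigendirections and impose $\Pi f=0$. For a constant $j_0$, this leaves a subspace of codimension at most $j_0q^d$ on which

$$\sum_{i\in S}f(x_i)^2\le Ck\ell^{2m-d}q^{-2m}J(f).$$

By the min–max principle, the $j$th smallest eigenvalue of $H$ is at least $c\ell^{d-2m}j^{2m/d}/k$ for $j>j_0$. Since $\lambda\ell^{d-2m}\le Cn$ and $k!\ge(k/e)^k$,

$$\det(I+\lambda H)\ge(Cn)^{-j_0}\big(c\lambda\ell^{d-2m}k^{2m/d-1}\big)^k.$$

There are at most $(Cn\ell^d/k)^k$ choices of $S$. Summing (A.7) gives

$$\Pr(\mathcal A,\ B\text{ contains at least }k\text{ elbow points})\le(Cn)^{j_0}\big\{C(\ell/h)^{2m}k^{-2m/d}\big\}^k.$$

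For 1-cells, take $k=\lceil\log n/(\log\log n)^{1/2}\rceil$. For $B=\Omega$, take $k$ to be a large multiple of $D$. Both upper bounds follow.

*Lower bound.* Let $B$ be a 1-cell and $B'$ the concentric cube of half its side. Choose a smooth $v$ supported in $B$, with $0\le v\le1$, $v=1$ on $B'$, and $J(v)\le Ch^{d-2m}$. Let $t=a/(nh^d)$ for a small constant $a$.

For $x_i\in B'$, let $H_i$ be the event that some value of $y_i$ produces a fit $f$ with $r_i>0$, with $|f(x_i)-Q_\tau(x_i)|\le e_0/2$, and with $|r_j|>t$ for all other $x_j\in B$. By the proof of Lemma 1, all values of $y_i$ giving $r_i>0$ give the same fit. Hence $H_i$ and $z_0=f(x_i)$ do not depend on $y_i$.

Use (A.6) with $S=\{i\}$. On $H_i$, the convex function $W(z)=V(z)-\tau z$ is minimized at $z_0$. The loss from the other observations is linear along $f-uv$ for $|u|\le t$. Therefore

$$W(z_0-t)-W(z_0)\le\lambda t^2J(v)/2\le t/4,$$

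and all slopes of $W$ to the right of $z_0-t/2$ are at least $-1/2$.

Suppose that $y_i\in(z_0-t/2,z_0)$. The fitted value minimizes $W(z)+(z-y_i)_+$, so it cannot exceed $y_i$. It cannot be smaller than $y_i$ either, because the fit would then be $f$. Thus, on $H_i$, observation $i$ is interpolated with conditional probability at least $ct$.

Let $E_B$ be the expected number of elbow points in $B$. On $\mathcal A$, at least $cnh^d$ points of $B'$ have positive residuals. By Lemma 1, the probability that some residual in $B$ satisfies $0<|r_j|\le t$ is at most $Ca+o(1)$. For small $a$, it follows that

$$E_B\ge ct\,nh^d\Pr(\mathcal A,\ |r_j|>t\text{ for all }x_j\in B)\ge ca(1/2-E_B).$$

So $E_B$ is bounded below by a positive constant. Summing over 1-cells completes the proof. ∎

### Proof of Theorem 4(a)

Fix $\tau$ and a small $\eta>0$, and put $\bar\delta=C_0\delta_n$ with $C_0\ge1$. The constants $c$ and $C$ below do not depend on $\eta$ or $C_0$.

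*Step 1: Counts near the first curve.* For an $\eta$-cell $B$, define

$$N_B(t)=\begin{cases}\#\{i:x_i\in B,\ 0<r_i\le t\},&t\ge0,\\-\#\{i:x_i\in B,\ t\le r_i<0\},&t<0.\end{cases}$$

Call $B$ *regular* if

$$\Big|\frac{N_B(t)}n-t\int_Bb\Big|\le\eta|B|(|t|+\bar\delta)\qquad\text{for all }|t|\le4e_n.\tag{A.8}$$

Let $\mathcal A_\tau$ be the event that $\|\hat f_\tau-Q_\tau\|_\infty\le e_n$ and that, in every cube covered by (A.5), the numbers of positive and negative residuals are within $Ce_nn|B|$ of $(1-\tau)n\int_Bp$ and $\tau n\int_Bp$. This event belongs to $\mathcal G_\tau$ and contains $\mathcal A$.

By Lemma 1, $|N_B(t)|$ is conditionally a sum of independent indicators. On $\mathcal A_\tau$, its conditional mean is $\{1+o(1)\}n|t|\int_Bb$, uniformly for $|t|\le5e_n$. Apply Chernoff's inequality at the nonzero multiples of $c\eta\bar\delta$, and use monotonicity between them. For large $n$, on $\mathcal A_\tau$,

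$$\Pr(B\text{ is not regular}\mid\mathcal G_\tau)\le C\exp(-c\eta^{d+3}nh^d\bar\delta)=Cn^{-c\eta^{d+3}C_0}.\tag{A.9}$$

*Step 2: The second curve.* Suppose that $\mathcal A$ holds, that all $\eta$-cells are regular, and that the local bound of Lemma 3 holds at $\tau$. Let $0\le\delta\le\bar\delta$ with $\tau+\delta\in T$. Lemma 2 gives $\|\Delta\|_\infty\le3e_n$. Define

$$\nu=b\Delta-\beta I_{\mathcal E(\tau)^c}P_n,\qquad M=\|\Delta\|_\infty+\bar\delta.$$

Taking $v=R(x,\cdot)$ in (4) gives the exact identity

$$\Delta=R\big(\nu+\delta P_n-\beta I_{\mathcal E(\tau)}P_n\big).$$

By Lemma 3, the last measure has norm $\|\cdot\|_*=o(\delta_n)$. Hence, uniformly on $\Omega$,

$$\Delta=\delta s_\tau+R\nu+o(\bar\delta).\tag{A.10}$$

From (5) and (A.8), $\|\nu\|_*\le CM$. Lemma A.1(ii), applied to the exact identity, gives

$$|\Delta(x)-\Delta(x')|\le CM(|x-x'|/h)^{1/2}.\tag{A.11}$$

If $t_1\le\Delta\le t_2$ on a cell $B$, then (5) places the sum of the nonelbow $\beta_i$ in $B$ between $N_B(t_1-)$ and $N_B(t_2+)$. By (A.8) and (A.11),

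$$|\nu(B)|\le C\eta^{1/2}M|B|\qquad\text{for every regular }\eta\text{-cell}.\tag{A.12}$$

Lemma A.1(iii) now gives $\|R\nu\|_\infty\le C\eta^{1/2}M$. For small $\eta$, (A.10) implies

$$M\le C\bar\delta,\qquad\|\Delta-(Q_{\tau+\delta}-Q_\tau)\|_\infty\le C\eta^{1/2}\bar\delta.\tag{A.13}$$

These bounds hold simultaneously for all the values of $\delta$ considered.

*Step 3: All levels.* Apply Steps 1 and 2 at each point of a grid in $T$ with spacing $\bar\delta$, starting at $\tau_0$. There are $O(n^2)$ pairs of a grid level and a cell. If $C_0$ is large enough in terms of $\eta$ and $A$, then (A.9) and Lemma 3 show that all the required events hold with probability at least $1-n^{-A}$.

When $\tau'-\tau\ge\bar\delta$, the difference $\hat f_{\tau'}-\hat f_\tau$ is a signed sum of at most $4(\tau'-\tau)/\bar\delta$ increments covered by (A.13). Its error is therefore at most $C\eta^{1/2}(\tau'-\tau)$. Because $Q_{\tau'}-Q_\tau\ge c(\tau'-\tau)$, a small enough $\eta$ gives (10). ∎

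### Proof of Theorem 4(b)

We show that a rare cluster of small positive residuals can hold the second curve down on a spherical shell, and that this is incompatible with $\Delta\ge0$ nearby.

Put $\delta=\tau'-\tau$ and $N=nh^d\delta$, so that $c_1\log n\le N\le c_0\log n$. We shall take $c_0\le1$. Apply Steps 1 and 2 above once, with a fixed cell size and a fixed $C_0$. With probability tending to 1, we then have $\mathcal A$, the local elbow bound, (A.10), (A.11), and $M+\|\nu\|_*\le C\bar\delta$. On this event, (A.12) applies to any regular cell of any fixed smaller size $\eta$. The ratio $\bar\delta/\delta$ is at most $C_0/c_1$.

*Step 1: Marked sites.* We use constants $\rho$, $\xi$, $\eta$ and $L$, chosen in that order, with $\eta\le\xi\le\rho/d^{1/2}$. The constants $c$ and $C$ do not depend on them, or on $c_0$ and $c_1$.

Let $x_0$ be at distance at least $2Lh$ from the boundary. Let $G$ be the ball of radius $3\rho h$ about $x_0$. Let $Z\subset G$ be the union of the $\xi$-cells that meet the shell $\rho h\le|x-x_0|\le2\rho h$. Call $x_0$ *marked* if

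1. every $\xi$-cell in $Z$ contains at least $C_2N$ observations with $0<r_i\le\xi\delta$; and
2. every $\eta$-cell outside $Z$ that comes within $Lh$ of $x_0$ is regular.

The constant $C_2$ is fixed in Step 2.

*Step 2: The curve is held down.* Suppose that $x_0$ is marked and that $\Delta\ge0$ on $G$. Let $\mu$ be the restriction of $\beta I_{\mathcal E(\tau)^c}P_n$ to $Z$. By (5), $\mu\ge0$.

By (A.12) and Lemma A.1, the part of $\nu$ outside $Z$ contributes at most $C(\eta^{1/2}+e^{-cL})\bar\delta$ to $|R\nu|$ on $G$. Choose $\eta$ and $L$ so that this bound and $\eta\bar\delta$ are both at most $\xi\delta/2$. For large $n$, (A.10) becomes

$$\big|\Delta-\delta s_\tau-R(b\Delta I_Z)+R\mu\big|\le\xi\delta\qquad\text{on }G.\tag{A.14}$$

For small $\rho$, we have $ch^{-d}\le R\le Ch^{-d}$ on $G\times G$. Hence

$$\sup_G\Delta+ch^{-d}\mu(Z)\le C\delta+C\rho^d\sup_G\Delta.$$

For small $\rho$, this gives $\sup_G\Delta\le C\delta$ and $n\mu(Z)\le CN$. Take $C_2$ larger than the last constant.

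Each $\xi$-cell of $Z$ must then contain an observation with $0<r_i\le\xi\delta$ and $\beta_i<1$. By (5), $\Delta(x_i)\le\xi\delta$ at that observation. Also, $\|b\Delta I_Z-\mu\|_*\le C\delta$. Applying Lemma A.1(ii) in (A.14) yields

$$0\le\Delta\le C\xi^{1/2}\delta\ \text{ on }Z,\qquad0\le\Delta\le C\rho^{1/2}\delta\ \text{ on }G.\tag{A.15}$$

*Step 3: A contradiction.* Let $v_0(z)=(1-|z|^2)\chi(z)$. Here $\chi$ is smooth, takes values in $[0,1]$, equals 1 on the unit ball, and is supported in $|z|<2$. We take its support close enough to the unit ball that $\int v_0>0$. Put $v(x)=v_0\{(x-x_0)/(\rho h)\}$. By (4),

$$\delta\int v\,dP_n=h^{2m}J(\Delta,v)+\int v\,d(\beta P_n).\tag{A.16}$$

By (A.5), the left side is at least $c\rho^d\delta h^d$ for large $n$.

Because $m\ge2$, the function $(-\nabla^2)^mv$ vanishes inside the inner sphere, and so is supported in $Z$. Integration by parts and (A.15) give

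$$h^{2m}J(\Delta,v)\le\{C\rho^{d-2m}\xi^{1/2}+o(1)\}\delta h^d.$$

The last term of (A.16) has three parts.

- The elbow contributes $o(\delta h^d)$, by Lemma 3.
- On $Z$ we have $v\le C\xi/\rho$, so $\int v\,d\mu\le C(\xi/\rho)\delta h^d$.
- The rest of the support of $v$ lies inside the inner sphere, where $0\le v\le1$. It is covered by regular cells, so (5), (A.8) and (A.15) bound its contribution by $C\rho^{d+1/2}\delta h^d$.

Dividing (A.16) by $\delta h^d$, we obtain

$$c\rho^d\le C\big(\rho^{d+1/2}+\rho^{d-2m}\xi^{1/2}+\xi/\rho\big)+o(1).$$

This is false for large $n$ if first $\rho$ and then $\xi$ are chosen small. Thus $\Delta$ is negative somewhere in the ball $G$ of every marked site. The choices of $\rho$, $\xi$ and $C_2$ do not depend on $c_0$ or $c_1$.

*Step 4: Marked sites are plentiful.* Condition on $\mathcal G_\tau$, and suppose that $\mathcal A_\tau$ holds. A $\xi$-cell has at least $c\xi^dnh^d$ positive residuals. By Lemma 1, they fall in $(0,\xi\delta]$ independently, each with probability at least $c\xi\delta$.

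Split them into $\lceil C_2N\rceil$ nearly equal groups. The group size has order $1/\delta$, so each group contains such a residual with probability bounded away from 0. Condition 1 therefore has probability at least $\exp(-C_3N)$, where $C_3$ does not depend on $c_0$, $c_1$, $\eta$ or $L$. Set

$$c_0=\min\{1,\varepsilon/(4C_3)\}.$$

Condition 2 involves different observations and a bounded number of cells. By (A.9), its probability tends to 1. A site is thus marked with conditional probability at least $n^{-\varepsilon/4}/2$. For large $L$, sites $3Lh$ apart are marked independently.

Partition $\Omega$ into dyadic cubes with side in $(h^{1/2}/4,h^{1/2}/2]$. Each contains at least $c_Ln^{\varepsilon/2}$ such sites together with their balls $G$. The probability that some cube has no marked site is at most $Cn\exp(-c_Ln^{\varepsilon/4}/2)$, which tends to 0. Every subcube of side $h^{1/2}$ contains a cube of the partition, and (b) follows. ∎

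### Proof of Corollary 3

Theorem 4(a) with $\zeta=1/2$ gives the upper bound on $\Gamma_n$ and the claim for coarse grids. Theorem 4(b) gives the lower bound. A grid with spacing at most $c_0\delta_n/2$ contains two levels whose distance lies in $[c_0\delta_n/2,\,c_0\delta_n]$, and Theorem 4(b) applies to them. ∎
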